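# Exactly Unbiased Estimators of the Pickands Dependence Function with Known Margins

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Extreme value copulas describe the limiting dependence between componentwise maxima. In two dimensions, each of them is determined by one convex function. We assume throughout that the margins are known and have been transformed to unit exponentials. By Pickands [14], the observation $Z=(X,Y)$ then has survival function

$$S(x,y)=\exp\left\{-(x+y)A\left(\frac{y}{x+y}\right)\right\},\tag{1}$$

where $A$ belongs to the set $\mathcal A$ of convex functions on $[0,1]$ with $\max(w,1-w)\le A(w)\le1$. An example is the Marshall–Olkin [12] model

$$A(w)=1-\theta\min(w,1-w),\qquad 0\le\theta\le1,\tag{2}$$

which runs from independence to complete dependence. We call $A$ *piecewise linear* if it has finitely many linear pieces.

The problem is to estimate $A(t)$, for a fixed $t\in(0,1)$, from $n$ independent observations. The classical estimators are due to Pickands [14], Deheuvels [4] and Capéraà, Fougères and Genest (CFG) [3]. Segers [17] and Gudendorf and Segers [7] estimated their optimal endpoint weights by regression. Rank-based estimators were studied by Genest and Segers [5], Bücher *et al.* [2] and Peng *et al.* [13]. These works prove first-order limit theorems and compare variances within given classes of estimators.

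Suzukawa [18] embedded the Pickands and CFG estimators in a Box–Cox family $\hat A_\lambda$ with weights $a,b$. His main result, Theorem 4 of [18], gives asymptotic normality with a variance $\sigma^2_\lambda(a,b)$, together with expansions of the form

$$E[\hat A_\lambda]=A(t)+O(n^{-1}),\qquad \mathrm{Var}[\hat A_\lambda]=\sigma_\lambda^2(a,b)/n+O(n^{-2}).\tag{3}$$

As we show in Section 2, the moments in (3) need not exist.

In this paper we construct one estimator $A_n^*$ whose bias is **exactly zero for every $n\ge3$ and every $A\in\mathcal A$**. At every $A$, its variance is $V(A)/n+o(1/n)$, where $V(A)\le\sigma^2_\lambda(a,b)$ for all $\lambda,a,b$. No unbiased estimator has variance below $V(A)/n$ at any sample size. At every piecewise linear $A$ we also find the next term:

$$\mathrm{Var}_A[A_n^*]=\frac{V(A)}n+\frac{K(A)+o(1)}{n\log n}.\tag{4}$$

The constant $K(A)$ is the smallest possible among unbiased estimators whose variance is $O(1/n)$ uniformly on $\mathcal A$. Finally, no sequence of unbiased estimators can replace the remainder $o(1/n)$ by a prescribed faster rate at all $A$.

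Several ideas come from earlier work. Regression on statistics with mean zero is used in [7, 17], and with a growing number of regressors in [15]. Sequentially learned coefficients appear in [9, 11], and our updating rule and its regret bound are those of Hazan *et al.* [8]. Max-stability identities were used for testing in [10]. Tangent space arguments are standard [1], and our random perturbation argument is in the spirit of Ritov and Bickel [16]. Tawn [19] observed the infinite information and the normalization $\sqrt{n\log n}$ at independence in parametric models.

Section 2 defines the estimator. Section 3 states its properties and the matching lower bounds. Section 4 evaluates the constants under (2), and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. A class of unbiased estimators for Pickands dependence function

Put

$$R=X+Y,\qquad W=Y/R,\qquad \xi(w)=\min\left(\frac X{1-w},\frac Yw\right).$$

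The variable $\xi(w)$ is exponential with rate $A(w)$. We write $I$ for an indicator and $C$ for constants. "Unbiased" always means unbiased under every $A\in\mathcal A$.

Let $\varphi_\lambda(x)=(x^\lambda-1)/\lambda$ for $\lambda>0$, and $\varphi_0=\log$. The estimator of [18] is defined by

$$\varphi_\lambda(1/\hat A_\lambda)=\frac1n\sum_{i=1}^n\omega_\lambda(Z_i),\qquad \omega_\lambda=\frac{\varphi_\lambda\{\xi(t)\}-a\varphi_\lambda(X)-b\varphi_\lambda(Y)}{\Gamma(1+\lambda)}+\text{const},\tag{5}$$

where the constant makes $E_A[\omega_\lambda]=\varphi_\lambda\{1/A(t)\}$ for all $A$. Its asymptotic variance is $\sigma_\lambda^2(a,b)=A(t)^{2\lambda+2}\mathrm{Var}_A[\omega_\lambda]$.

For $\lambda=1$ and $t=a=b=1/2$, this is the Deheuvels estimator, and

$$1/\hat A_1=1+\frac1n\sum_{i=1}^n\{\min(X_i,Y_i)-|X_i-Y_i|/2\}.$$

Under independence the sum is a difference of two independent gamma variables. Hence $1/\hat A_1$ has a positive continuous density at zero, and $E|\hat A_1|=\infty$ for every $n$. Thus (3) fails in this case, although asymptotic normality is unaffected. We therefore avoid inverting a corrected average.

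Let $A'$ be the right derivative, and define the measure $Q(dw)=w(1-w)\,dA'(w)$ on $(0,1)$. Set

$$\begin{aligned}u(w)&=A(w)-wA'(w)=1-\int_{(0,w]}\frac{Q(dz)}{1-z},\\ v(w)&=A(w)+(1-w)A'(w)=1-\int_{(w,1)}\frac{Q(dz)}z.\end{aligned}\tag{6}$$

A nonnegative measure $Q$ corresponds to some $A\in\mathcal A$ exactly when $u,v\ge0$. The mixed distributional derivative of (1) gives the law of $(R,W)$ (compare [6]):

$$P_A(dr,dw)=e^{-rA(w)}\{r\,u(w)v(w)\,dw+Q(dw)\}\,dr.\tag{7}$$

Split $A(w)$ into the three parts $A_1(w)=(1-w)u(w)$, $A_0(w)=Q(\{w\})$ and $A_{-1}(w)=wv(w-)$. By (6),

$$A_c(w)=e_c(w)+\int g_{c,w}\,dQ,\qquad c\in\{-1,0,1\},\tag{8}$$

where $(e_1,e_0,e_{-1})=(1-w,0,w)$ and

$$g_{1,w}(z)=-\frac{1-w}{1-z}I(z\le w),\quad g_{0,w}(z)=I(z=w),\quad g_{-1,w}(z)=-\frac wzI(z\ge w).$$

These functions are bounded by one. Their sum is $-\gamma_w$, where $\gamma_w(z)=\min\{(1-w)/(1-z),w/z\}$.

From a block $Z_1,\dots,Z_k$ with $k\ge10$ we form three kinds of statistics. The first is

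$$\hat A_c(w)=\hat A(w)\,\frac1k\sum_{i=1}^kI\{\mathrm{sgn}(W_i-w)=c\},\qquad \hat A(w)=\frac{k-1}{\sum_{i=1}^k\xi_i(w)}.$$

The second estimates $Q$, mainly from observations near the origin. For $0<\varepsilon\le1/2$, define $\Phi$ by

$$\Phi(0)=0,\qquad\Phi'(0)=-1,\qquad\Phi''(r)=\frac{I(\varepsilon<r<1)}{r\log(1/\varepsilon)}.$$

Let $G_i=\sum_{l=1}^9\xi_{i+l}(W_i)$, with indices modulo $k$. For a bounded Borel function $g$, put

$$\hat Q(g)=\frac1k\sum_{i=1}^kg(W_i)\left\{\Phi''(R_i)-\frac{16\Phi'(R_i)}{G_i}+\frac{56\Phi(R_i)}{G_i^2}\right\},\tag{9}$$

and let $\tilde A_c(w)=e_c(w)+\hat Q(g_{c,w})$.

For the third kind, enumerate the rational pairs $(p,z)\in(0,1)\times(0,\infty)^2$. For the $l$-th pair, with componentwise inequalities, put

$$U_l=\frac1{k(k-1)}\sum_{i\ne j}\big[I(Z_i>pz)I\{Z_j>(1-p)z\}-I(Z_i>z)\big].$$

**Lemma 1.** *Let $A\in\mathcal A$ and $w\in(0,1)$. Then $\mathrm{sgn}(W-w)$ is independent of $\xi(w)$ and equals $c$ with probability $A_c(w)/A(w)$. Moreover,*

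$$E[\hat A_c(w)]=E[\tilde A_c(w)]=A_c(w),\qquad E[\hat Q(g)]=\int g\,dQ,\qquad E[U_l]=0.$$

*Up to remainders of $L^2$-norm $O(1/k)$, the statistics $\hat A_c(w)-A_c(w)$ and $U_l$ are the block averages of*

$$\begin{aligned}\psi_{c,w}&=A(w)\big[I\{\mathrm{sgn}(W-w)=c\}-A_c(w)\xi(w)\big],\\ \chi_l&=S((1-p)z)I(Z>pz)+S(pz)I\{Z>(1-p)z\}-I(Z>z)-S(z),\end{aligned}\tag{10}$$

*respectively.*

We write $\psi_w=\sum_c\psi_{c,w}=A(w)\{1-A(w)\xi(w)\}$.

We now define the estimator. For $3\le n<20$, let $A_n^*=(n-1)/\sum_i\xi_i(t)$. For $n\ge20$, take

$$k=\max(10,\lceil\log^2n\rceil),\quad\varepsilon=\min(1/2,k^4/\sqrt n),\quad J=\lfloor n/k\rfloor-1,\quad M=4k/\varepsilon.$$

Use $k$ observations as a pilot sample, and form $J$ further disjoint blocks of size $k$. From block $j$ compute the vector $D_j$ with the $N=4k+5$ entries

$$\bar X-1,\quad\bar Y-1,\quad U_1,\dots,U_k,\quad\hat A_c(w)-\tilde A_c(w).$$

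Here $c\in\{-1,0,1\}$, and $w$ runs through $t$ and the $k$ pilot values of $W$.

For $\beta$ in the ball $\mathbb B=\{\beta\in\mathbb R^N:|\beta|_1\le k\}$, let $T_j(\beta)=\hat A(t)-\beta'D_j$, with $\hat A(t)$ computed from block $j$. Given the pilot, each $T_j(\beta)$ is unbiased for $A(t)$. Put

$$M_j=\max_{\beta\in\mathbb B}|T_j(\beta)|,\qquad L_j(\beta)=T_j(\beta)^2I(M_j\le M).$$

Let $\hat\beta_j$ be the mean of the probability density on $\mathbb B$ proportional to $\exp\{-\sum_{i<j}L_i(\beta)/(2M^2)\}$. Our estimator is

$$A_n^*=\frac1J\sum_{j=1}^JT_j(\hat\beta_j).\tag{11}$$

**Lemma 2.** *The estimator $A_n^*$ is unbiased. There is an absolute constant $C$ such that, for all $n\ge20$ and $A\in\mathcal A$,*

$$n\mathrm{Var}_A[A_n^*]\le E_A\Big[\min_{\beta\in\mathbb B}k\,\mathrm{Var}_A[T_1(\beta)\mid\text{pilot}]\Big]+\frac C{\log^2n}.\tag{12}$$

## 3. Asymptotic Properties

We first define the constants in (4). Let $\mathcal H_A$ be the linear space of functions $h$ such that $A\pm\delta h\in\mathcal A$ for some $\delta>0$. Write $u_h=h-wh'$, $v_h=h+(1-w)h'$ and $Q_h=w(1-w)\,dh'$. For $h\in\mathcal H_A$ there is a $C$ with

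$$|u_h|\le Cu,\qquad|v_h|\le Cv,\qquad|Q_h|\le CQ.\tag{13}$$

By (7), $dP_{A+\delta h}/dP_A$ equals $e^{-\delta rh(w)}$ times a quadratic polynomial in $\delta$ with bounded coefficients. Since $R$ has an exponential moment,

$$dP_{A+\delta h}/dP_A=1+\delta s_h+O(\delta^2)\quad\text{in }L^2(P_A).\tag{14}$$

The score is

$$s_h(r,w)=-rh(w)+\frac{r(u_hv+uv_h)\,dw+Q_h(dw)}{r\,uv\,dw+Q(dw)},\tag{15}$$

where the quotient is a Radon–Nikodym derivative.

Let $\mathcal T_A$ be the closure of $\{s_h:h\in\mathcal H_A\}$ in $L^2(P_A)$, and let $\psi$ be the orthogonal projection of $\psi_t$ on $\mathcal T_A$. Differentiating $E_{A+\delta h}[\xi(t)]$ in $\delta$ gives $E_A[\psi_ts_h]=h(t)$. We define

$$V(A)=E_A[\psi^2]=\sup_{h\in\mathcal H_A}\{2h(t)-E_A[s_h^2]\}.\tag{16}$$

**Lemma 3.** *For every $A\in\mathcal A$, the space $\mathcal T_A$ is the orthogonal complement in $L^2(P_A)$ of the functions $1$, $X-1$, $Y-1$, $\chi_1,\chi_2,\dots$.*

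**Lemma 4.** *Let $T_n$ be an unbiased estimator of $A(t)$ based on $n$ observations, and put $\bar\psi_n=n^{-1}\sum_i\psi(Z_i)$. Then, for every $A\in\mathcal A$,*

$$\mathrm{Var}_A[T_n]=\frac{V(A)}n+E_A\big[\{T_n-A(t)-\bar\psi_n\}^2\big].\tag{17}$$

**Lemma 5.** *Let $A$ be piecewise linear, with kinks $w_1<\dots<w_d$ in $(0,1)$, $d\ge0$. There are numbers $\beta_{jc}$ such that*

$$\psi=\sum_{j,c}\beta_{jc}\psi_{c,w_j},\qquad\text{and}\qquad g^*=-\gamma_t-\sum_{j,c}\beta_{jc}g_{c,w_j}\ \text{ vanishes at every kink.}\tag{18}$$

For piecewise linear $A$, we define

$$K(A)=2\int_0^1g^*(w)^2u(w)v(w)\,dw.\tag{19}$$

The following main theorem shows in particular that $K(A)$ does not depend on the choice of the $\beta_{jc}$.

**Theorem 6.** *Fix $t\in(0,1)$, and let the observations be independent with survival function (1).*

*(i) For every $n\ge3$ and $A\in\mathcal A$, with an absolute constant $C$,*

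$$E_A[A_n^*]=A(t),\qquad n\mathrm{Var}_A[A_n^*]\le A(t)^2+C/\log^2n.$$

*(ii) For every $A\in\mathcal A$,*

$$\mathrm{Var}_A[A_n^*]=\frac{V(A)}n+o\Big(\frac1n\Big),\qquad\sqrt n\{A_n^*-A(t)\}\xrightarrow{L}N(0,V(A)).$$

*Moreover, $V(A)\le\sigma_\lambda^2(a,b)$ for all $\lambda\ge0$ and all real $a,b$.*

*(iii) For every piecewise linear $A\in\mathcal A$, the expansion (4) holds, and*

$$\sqrt{n\log n}\,\{A_n^*-A(t)-\bar\psi_n\}\xrightarrow{L}N(0,K(A)).$$

The variance statements in (ii) and (iii) are sharp in the following sense.

**Theorem 7.** *Let $(T_n)$ be any sequence of unbiased estimators of $A(t)$.*

*(i) For every $n$ and $A\in\mathcal A$, $\mathrm{Var}_A[T_n]\ge V(A)/n$.*

*(ii) If $\sup_{B\in\mathcal A}\mathrm{Var}_B[T_n]=O(1/n)$, then for every piecewise linear $A\in\mathcal A$,*

$$\liminf_{n\to\infty}\,(\log n)\{n\mathrm{Var}_A[T_n]-V(A)\}\ge K(A).$$

*(iii) For every positive sequence $\alpha_n\to0$, there is an $A\in\mathcal A$, with $A'$ absolutely continuous, such that $n\mathrm{Var}_A[T_n]>V(A)+\alpha_n$ for infinitely many $n$.*

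## 4. Asymptotic Comparison under the Marshall–Olkin model

Under (2), both constants have closed forms.

**Corollary 8.** *Under (2), put $m=\min(t,1-t)$ and $\kappa=\theta/(1+\theta)$. Then (4) holds with*

$$V=\frac{m^2\theta(1-\theta)(2-\theta)}{1+\theta},\qquad K=4(1-\theta)\left\{m(1-m)-\kappa m^2\Big(2-\kappa+\log\frac{1-m}m\Big)\right\}.$$

*If $\theta<1$, then $K>0$, and $V<\sigma_\lambda^2(a,b)$ for all $\lambda\ge0$ and all real $a,b$.*

*Under complete dependence: $\theta=1$.* Here $V=K=0$. There is nothing to gain, since suitable weights make (5) free of error [18].

*Under independence: $\theta=0$.* Here $\psi=0$, so

$$\mathrm{Var}[A_n^*]\sim\frac{4t(1-t)}{n\log n},\qquad\sqrt{n\log n}\,(A_n^*-1)\xrightarrow{L}N(0,4t(1-t)).$$

Every estimator (5) converges at the slower rate $\sqrt n$.

*Under intermediate dependence: $0<\theta<1$.* At $t=1/2$,

$$\mathrm{Var}[A_n^*]=\frac{\theta(1-\theta)(2-\theta)}{4(1+\theta)\,n}+\frac{1-\theta+o(1)}{(1+\theta)^2\,n\log n}.$$

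With optimal weights, the Pickands-type estimator ($\lambda=1$) has asymptotic variance $(1-\theta)(2-\theta)/4$, by formula (12) of [18]. Its asymptotic efficiency relative to $A_n^*$ is therefore $\theta/(1+\theta)<1/2$.

Since $K>0$ for $\theta<1$, an unbiased estimator with uniformly $O(1/n)$ variance cannot combine the optimal leading term with a remainder $O(n^{-2})$ in this model.

## 5. Concluding Remarks

The results concern a fixed $t$ and known margins. The tuning constants were chosen for the proofs, and we make no claim that $A_n^*$ has smaller mean squared error than the CFG estimator in moderate samples. The second-order term for a given smooth model, such as the logistic model, remains to be found.

The estimator does not obey the shape constraints on $A$, and this is unavoidable. An unbiased estimator bounded above by one must equal one almost surely under independence. It then equals one almost surely under every absolutely continuous law, which contradicts unbiasedness under a dependent logistic model.

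## Appendix

We write $\|\cdot\|$ for $L^2$-norms.

### Proof of Lemma 1.

Differentiating (1) in $x$ gives $\Pr(Y>y\mid X=x)=e^xS(x,y)\,u\{y/(x+y)\}$; see [17, Lemma 1]. On $\{W>w\}$ we have $\xi(w)=X/(1-w)$. Hence

$$\Pr\{\xi(w)>s,\,W>w\}=\int_{(1-w)s}^\infty u(w)e^{-xA(w)/(1-w)}dx=\frac{A_1(w)}{A(w)}e^{-sA(w)}.$$

The case $c=-1$ is symmetric, and $c=0$ follows by subtraction. This proves the first assertion. Since $\sum_i\xi_i(w)$ is gamma with shape $k$ and rate $A(w)$, we obtain $E[\hat A(w)]=A(w)$ and then $E[\hat A_c(w)]=A_c(w)$.

Apply the identity $1/x=2-x+(1-x)^2/x$ to $x=A(w)\bar\xi(w)$. It shows that $\hat A(w)-A(w)$ is the block average of $\psi_w$, up to $O(1/k)$ in $L^2$. Multiplying by the independent relative frequency gives the expansion of $\hat A_c(w)$.

The identity $S(pz)S((1-p)z)=S(z)$ gives $E[U_l]=0$. The expansion of $U_l$ is the Hoeffding decomposition of a bounded U-statistic.

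Given $Z_i$, the variable $G_i$ is gamma with shape 9 and rate $A(W_i)$. Thus $1/G_i$ and $1/G_i^2$ have conditional means $A(W_i)/8$ and $A(W_i)^2/56$. Put $F_w(r)=\Phi(r)e^{-rA(w)}$, so that

$$F_w''=\{\Phi''-2A(w)\Phi'+A(w)^2\Phi\}e^{-rA(w)}.$$

By (7),

$$E[\hat Q(g)]=\iint g(w)F_w''(r)\{r\,uv\,dw+Q(dw)\}\,dr=\int g\,dQ,$$

because $\int_0^\infty rF_w''\,dr=F_w(0)=0$ and $\int_0^\infty F_w''\,dr=-F_w'(0)=1$. Now (8) gives $E[\tilde A_c(w)]=A_c(w)$. $\square$

### Proof of Lemma 2.

For $n<20$, unbiasedness follows from the gamma law. Let $n\ge20$.

We have $|\Phi|,|\Phi'|\le1$ and $0\le\Phi''\le2/\varepsilon$. Also $\xi(w)\ge\xi(1/2)/2$ for all $w$. Therefore $M_j\le k(2/\varepsilon+H_j)$, where

$$H_j=1+\bar X+\bar Y+4\hat A(1/2)+\frac1k\sum_i\Big(\frac{16}{G_i}+\frac{56}{G_i^2}\Big)$$

is computed from block $j$. A gamma variable with shape 9 has a finite moment of order $-8$, so $E[H_j^4]\le C$ uniformly in $A$ and $k$. On $\{M_j>M\}$ we have $H_j>2/\varepsilon$ and $M_j\le2kH_j$. It follows that

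$$E[M_j^2I(M_j>M)\mid\text{pilot}]\le Ck^2\varepsilon^2.\tag{20}$$

The vector $\hat\beta_j$ depends only on the pilot and the earlier blocks. By Lemma 1, the variables $T_j(\hat\beta_j)-A(t)$ are square-integrable martingale differences. In particular, $A_n^*$ is unbiased.

We next use the argument of [8]. The function $f_j=\exp\{-L_j/(2M^2)\}$ is positive and concave on $\mathbb B$, since $e^{-x^2/2}$ is concave on $[-1,1]$. Jensen's inequality gives

$$f_j(\hat\beta_j)\ge\int_{\mathbb B}\prod_{i\le j}f_i\Big/\int_{\mathbb B}\prod_{i<j}f_i.$$

Multiply these inequalities. For any $\beta\in\mathbb B$, restrict the remaining integral in the numerator to $(J\beta+\mathbb B)/(J+1)$. This set has relative volume $(J+1)^{-N}$, and on it $f_j\ge Jf_j(\beta)/(J+1)$. Hence

$$\sum_jL_j(\hat\beta_j)\le\sum_jL_j(\beta)+2M^2\{1+N\log(J+1)\}.$$

Take expectations given the pilot, use (20), and subtract $JA(t)^2$ from both sides. By orthogonality of martingale differences,

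$$kJ\,\mathrm{Var}[A_n^*\mid\text{pilot}]\le k\,\mathrm{Var}[T_1(\beta)\mid\text{pilot}]+\frac{Ck^4\log n}{J\varepsilon^2}+Ck^3\varepsilon^2.$$

The last two terms are $O(\log^{-2}n)$. At $\beta=0$, the first term on the right equals $kA(t)^2/(k-2)\le5/4$. Minimize over $\beta$, average over the pilot, and use $n/(kJ)=1+O(k/n)$ to obtain (12). $\square$

### Proof of Lemma 3.

*Step 1: reduction.* Let $\mathcal S$ be the orthogonal complement of $1,\chi_1,\chi_2,\dots$. For a centered $s\in L^2(P_A)$, the function $\ell_s(z)=-E[sI(Z>z)]/S(z)$ is continuous on $[0,\infty)^2$, and

$$E[s\chi_l]=S(z)\{\ell_s(z)-\ell_s(pz)-\ell_s((1-p)z)\}.$$

Thus $s\in\mathcal S$ exactly when $\ell_s$ is additive, and hence linear, on each ray. In that case $\ell_s=rh(w)$ for a continuous function $h$, which we call the *profile* of $s$. The profile determines $s$, because quadrants determine a finite signed measure. Integration along a ray gives

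$$h(w)=-A(w)^2E[s\,\xi(w)],\qquad0\le w\le1.\tag{21}$$

Let $\mathcal H_A^+$ consist of the continuous functions $h$ on $[0,1]$ for which $Q_h$ is a signed measure and (13) holds. For such $h$ and small $|\delta|$, formula (7) with $A+\delta h$ defines a probability law with survival function $e^{-r(A+\delta h)}$, and (14) remains valid. Hence $s_h\in\mathcal S$, with profile $h$. Also,

$$\mathcal H_A=\{h\in\mathcal H_A^+:h(0)=h(1)=0\}.$$

It suffices to show that $\mathcal D=\{s_h:h\in\mathcal H_A^+\}$ is dense in $\mathcal S$. Indeed, a dense linear subspace has dense intersection with any closed subspace of finite codimension, and by (21), $h(0)=-E[sX]$ and $h(1)=-E[sY]$.

Put $w_*=\inf\{v>0\}$ and $w^*=\sup\{u>0\}$. By (6) and (7), $W\in[w_*,w^*]$ almost surely, and $u,v$ are bounded away from zero on compact subsets of $(w_*,w^*)$. Almost surely, $w\xi(w)=Y$ for $w\ge w^*$ and $(1-w)\xi(w)=X$ for $w\le w_*$. So, by (21), a profile is determined by its values on $[w_*,w^*]$. If $w_*=w^*$, then $\mathcal S$ is spanned by $s_A\in\mathcal D$. From now on let $w_*<w^*$, and fix $s\in\mathcal S$ with profile $h$.

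*Step 2: the form of $s$.* The function $w(1-w)\xi(w)$ is concave in $w$. Splitting $s$ into positive and negative parts in (21) shows that $h$ is locally Lipschitz on $(0,1)$, with derivative of locally bounded variation. We may therefore apply $\partial_x\partial_y$ to $E[sI(Z>z)]=-rh(w)S(z)$. This yields the identity of measures

$$(s+rh)\{r\,uv\,dw+Q(dw)\}\,dr=\{r(u_hv+uv_h)\,dw+Q_h(dw)\}\,dr.\tag{22}$$

Thus $s$ is given by (15).

Choose $w_*<a<b<w^*$, where $a,b$ are not atoms of $Q+|Q_h|$. On $(a,b)$ the function $u_h/u+v_h/v$ is bounded. Hence $Q_h(dw)/\{r\,uv\,dw+Q(dw)\}$ is square-integrable on $\{a<W<b\}$. On any $Q$-null subset of $(a,b)$, (22) shows that $Q_h$ has a Lebesgue density $f$, and over that set

$$\iint\frac{f(w)^2e^{-rA(w)}}{r\,u(w)v(w)}\,dr\,dw<\infty.$$

Since $\int_0^1dr/r=\infty$, this forces $f=0$. Thus $Q_h=gQ$ on $(a,b)$ for a $Q$-integrable function $g$.

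*Step 3: approximation.* Let $h^{a,b}$ equal $h$ on $[a,b]$. On $[b,1]$, let it equal $c_1A(w)+c_2w$, with value and slope matched at $b$. This means

$$c_1=u_h(b)/u(b),\qquad c_2=\{h(b)-c_1A(b)\}/b.$$

On $[0,a]$, use in the same way a combination of $A(w)$ and $1-w$.

If $g$ is bounded, then $h^{a,b}\in\mathcal H_A^+$. In general, truncate $g$, keep the value and slope at $a$, and extend as above. As the truncation is removed, $h$ and $h'$ are approximated uniformly on $[a,b]$, and the coefficients of the extensions converge. By Step 2 and dominated convergence, the functions (15) converge in $L^2$. Their limit $s^{a,b}$ lies in $\overline{\mathcal D}$, has profile $h^{a,b}$, and equals $s$ on $\{a<W<b\}$.

We claim that $\|s^{a,b}\|$ stays bounded as $a\downarrow w_*$ and $b\uparrow w^*$. The right derivative of $w\xi(w)$ is $\xi(w)I(W>w)/(1-w)$. Differentiating $wh(w)/A(w)^2$ by means of (21), and using Lemma 1, we find

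$$E[s\,\xi(b)I(W>b)]=\frac{\Pr(W>b)}{A(b)}\left\{c_1-\frac{2h(b)}{A(b)}\right\}.$$

Since $E[\xi(b)^2I(W>b)]=2\Pr(W>b)/A(b)^2$, the Cauchy–Schwarz inequality gives

$$\Pr(W>b)\{c_1-2h(b)/A(b)\}^2\le2\|s\|^2.$$

On $\{W>b\}$, (15) gives $|s^{a,b}|\le C(1+|c_1|)(1+R)$. The constant stays bounded as $b$ increases, because $v$ is nondecreasing. By (7), $E[(1+R)^2\mid W]$ is bounded. Thus the contribution of $\{W>b\}$ to $\|s^{a,b}\|^2$ is bounded. The set $\{W<a\}$ is treated symmetrically, which proves the claim.

A subsequence of $s^{a,b}$ therefore converges weakly to an element of $\overline{\mathcal D}$. By (21), its profile equals $h$ on $(w_*,w^*)$. By Step 1, this element is $s$. $\square$

### Proof of Lemma 4.

If the variance is infinite, so are both sides. Otherwise, differentiate $E_{A+\delta h}[T_n]=A(t)+\delta h(t)$, using (14). For $h\in\mathcal H_A$ this gives

$$E\Big[\{T_n-A(t)\}\sum_is_h(Z_i)\Big]=h(t)=E[\psi s_h].$$

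By continuity, the outer equality holds with any element of $\mathcal T_A$ in place of $s_h$. Taking $\psi$ shows that $T_n-A(t)-\bar\psi_n$ is orthogonal to $\bar\psi_n$. $\square$

### Proof of Lemma 5.

By (6), the measures $Q_h$ with $h\in\mathcal H_A$ are exactly the signed measures on the kinks that satisfy

$$\int\frac{Q_h(dz)}{1-z}=0\ \text{ if }u(1-)=0,\qquad\int\frac{Q_h(dz)}z=0\ \text{ if }v(0+)=0.\tag{23}$$

In particular, $\mathcal T_A$ has finite dimension. By (8), $-Rh(W)=\sum_jQ_h(\{w_j\})\xi(w_j)$. The quotient in (15) depends only on $w$ and is constant between kinks. Hence each $s_h$ is a linear combination of the centered variables $\xi(w_j)$ and $I\{\mathrm{sgn}(W-w_j)=c\}$. These lie in the span of the $\psi_{c,w_j}$, which gives the representation of $\psi$.

For $B\in\mathcal A$, Lemma 1 gives $E_B[\psi_{c,w}]=A(w)\{B_c(w)-A_c(w)\}/B(w)$. Suppose that $B=A+\delta h\in\mathcal A$ for all small $\delta>0$, where $h$ need not belong to $\mathcal H_A$. Then (8) yields

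$$B(t)-A(t)-E_B[\psi]=\delta\int g^*\,dQ_h+O(\delta^2).\tag{24}$$

For $h\in\mathcal H_A$, the left side is $O(\delta^2)$ by (14), so $\int g^*dQ_h=0$. On the kinks, therefore, $g^*$ is a linear combination of those of the functions $1/(1-z)$ and $1/z$ whose constraints in (23) are in force.

If $u(1-)=0$, then $\psi_{1,w_d}=0$ almost surely, while $g_{1,w_d}$ is a nonzero multiple of $1/(1-z)$ on the kinks. If $v(0+)=0$, the same holds for $\psi_{-1,w_1}$, $g_{-1,w_1}$ and $1/z$. Adjusting the corresponding coefficients leaves $\psi$ unchanged and makes $g^*$ vanish at all kinks. $\square$

### Proof of Theorem 6.

(i) Take $\beta=0$ in Lemma 2. For $n<20$, the variance is $A(t)^2/(n-2)$.

(ii) Let $\delta>0$. By Lemma 3, some finite linear combination of $X-1$, $Y-1$ and the $\chi_l$ is within $\delta$ of $\psi_t-\psi$ in $L^2$. For large $k$, its coefficients define a vector $\beta\in\mathbb B$. By Lemma 1,

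$$\limsup_{k\to\infty}k\,\mathrm{Var}[T_1(\beta)]\le\{V(A)^{1/2}+\delta\}^2.$$

Lemmas 2 and 4 now give $n\mathrm{Var}[A_n^*]\to V(A)$. By (17), $\sqrt n\{A_n^*-A(t)-\bar\psi_n\}\to0$ in $L^2$, which proves asymptotic normality.

Differentiating $E_{A+\delta h}[\omega_\lambda]$ gives $E[\omega_\lambda s_h]=-A(t)^{-\lambda-1}h(t)$. Therefore the function

$$-A(t)^{\lambda+1}(\omega_\lambda-E[\omega_\lambda])\tag{25}$$

has projection $\psi$ on $\mathcal T_A$. Its squared norm is $\sigma_\lambda^2(a,b)$, so $\sigma_\lambda^2(a,b)\ge V(A)$.

(iii) Each kink is an atom of $W$. The probability that the pilot misses some kink is thus exponentially small in $k$, and hence $o(1/\log n)$. On that event, use $\beta=0$ in (12). On its complement, for large $k$, the statistics $T_1(\beta)$ include the unbiased estimator

$$T^\circ=\sum_c\tilde A_c(t)+\sum_{j,c}\beta_{jc}\{\hat A_c(w_j)-\tilde A_c(w_j)\}.$$

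By (18), $E[\hat Q(g^*)]=\int g^*dQ=0$. Lemma 1 then gives

$$T^\circ-A(t)-\bar\psi_k=\hat Q(g^*)+O(1/k)\quad\text{in }L^2.$$

Put $\Lambda=\log(1/\varepsilon)\sim\frac12\log n$. Since $g^*$ vanishes on the kinks, (7) gives

$$E[g^*(W)^2\Phi''(R)^2]\le\frac1{\Lambda^2}\int_\varepsilon^1\frac{dr}r\int_0^1(g^*)^2uv\,dw=\frac{K(A)}{2\Lambda}.$$

For the other two terms in (9), use $|\Phi'(r)|\le|\log r|/\Lambda$ and $|\Phi(r)|\le1/\Lambda$. Their summands have second moments $O(\Lambda^{-2})$, and each is independent of all but at most 18 others. Their average thus has variance $O(k^{-1}\Lambda^{-2})$. Lemma 4, applied with $k$ observations, yields

$$k\,\mathrm{Var}[T^\circ]\le V(A)+\left\{\sqrt{\frac{K(A)}{2\Lambda}}+O\Big(\frac1\Lambda+\frac1{\sqrt k}\Big)\right\}^2=V(A)+\frac{K(A)+o(1)}{\log n}.$$

With (12), this proves the upper bound in (4). By (i), Theorem 7(ii) applies to $A_n^*$ and gives the lower bound. The limit law is derived at the end of the proof of Theorem 7(ii). $\square$

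### Proof of Theorem 7(i) and (ii).

Part (i) follows from (17). For (ii), put $\Delta=T_n-A(t)-\bar\psi_n$. By (17), we must show that $\liminf n\log n\,E[\Delta^2]\ge K(A)$. It suffices to consider a subsequence on which $n\log n\,E[\Delta^2]$ is bounded. We exclude complete dependence, for which $uv=0$ and $K(A)=0$.

Let $\eta\ge0$ be a bounded Borel function that vanishes at the kinks and near 0 and 1. Let $Q_h$ be $\eta uv\,dw$ plus a signed measure on the kinks, chosen so that (23) holds. This is possible because one constraint in force requires at least one kink, and two require at least two, complete dependence being excluded. Put $h(w)=-\int\gamma_w\,dQ_h$.

By (6), $A+\delta h\in\mathcal A$ for small $\delta>0$. Also $|u_h|\le Cu$ and $|v_h|\le Cv$, since $u,v$ take finitely many values and $u_h,v_h$ vanish where they do. Write $P_\delta=P_{A+\delta h}$. By (7),

$$\frac{dP_\delta}{dP_A}=e^{-\delta rh(w)}\left\{1+\frac{\delta\eta(w)}r+O(\delta)\right\},$$

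with a uniform $O(\delta)$. Now set

$$\delta=\frac1{\sqrt n\log n},\qquad\rho=\frac\delta{\log n},\qquad\zeta=\frac{\eta(W)I(R>\rho)}R.$$

Let $\mathcal E=\{R\le\rho,\ W\text{ is not a kink}\}$. Then $P_A(\mathcal E)=O(\rho^2)$ and $P_\delta(\mathcal E)=O(\delta\rho)$. Define $y$ by $1+y=I(\mathcal E^c)\,dP_\delta/dP_A$. Under $P_A$,

$$\|y-\delta\zeta\|=O(\delta),\qquad E|\zeta|=O(1),\qquad E[\zeta^2]=\Big\{\frac12\int\eta^2uv\,dw+o(1)\Big\}\log n.\tag{26}$$

In addition, $nE[y]=-nP_\delta(\mathcal E)\to0$ and $nE[y^2]=O(1/\log n)$.

Put $\tilde y=(y-E[y])/(1+E[y])$. By independence,

$$\Big\|\prod_i(1+\tilde y_i)-1-\sum_i\tilde y_i\Big\|^2=(1+E[\tilde y^2])^n-1-nE[\tilde y^2]=O(\log^{-2}n).$$

We have $E[\Delta]=0$ and $\|\Delta\|=O((n\log n)^{-1/2})$. Hence $E[\Delta\sum_i\zeta_i]=O(1)$, and (26) gives

$$E\Big[\Delta\prod_i(1+y_i)\Big]=\delta E\Big[\Delta\sum_i\zeta_i\Big]+o(\delta).$$

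The left side is the $P_\delta$-expectation of $\Delta$ over the event that no observation lies in $\mathcal E$. The uniform variance assumption implies $E_\delta[\Delta^2]=O(1/n)$. By the Cauchy–Schwarz inequality, the complementary event contributes $O(\sqrt{\delta\rho})=o(\delta)$. By (24) and (18),

$$E_\delta[\Delta]=\delta\int g^*\eta\,uv\,dw+O(\delta^2).$$

Consequently,

$$E\Big[\Delta\sum_i\zeta_i\Big]\to\int g^*\eta\,uv\,dw.\tag{27}$$

Both sides are linear in $\eta$, so (27) also holds for signed $\eta$.

For $0<a<1/2$, take $\eta=g^*I_{[a,1-a]}$, and put

$$K_a=2\int\eta^2uv\,dw,\qquad N_n=\frac2{\sqrt{n\log n}}\sum_i(\zeta_i-E[\zeta]).$$

By (26) and (27), $E[N_n^2]\to K_a$ and

$$0\le\big\|\sqrt{n\log n}\,\Delta-N_n\big\|^2=n\log n\,E[\Delta^2]-K_a+o(1).\tag{28}$$

Letting $a\downarrow0$ proves (ii).

It remains to prove the limit law in Theorem 6(iii). The part of $\zeta$ with $R\le n^{-1/2}$ has second moment $O(\log\log n)$, so it is negligible in $N_n$. The rest is bounded by $C\sqrt n=o(\sqrt{n\log n})$. Lindeberg's theorem gives $N_n\xrightarrow{L}N(0,K_a)$. For $T_n=A_n^*$, (4) shows that the right side of (28) tends to $K(A)-K_a$ along the whole sequence. Letting $a\downarrow0$ gives $\sqrt{n\log n}\,\Delta\xrightarrow{L}N(0,K(A))$. $\square$

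### Proof of Theorem 7(iii).

*Step 1: reduction to a neighbourhood.* Let

$$\mathcal F=\Big\{f\in L^1(0,1):f\ge0,\ \int f\le1/4\Big\},$$

a complete metric space. Each $f\in\mathcal F$ is the second derivative of some $A_f\in\mathcal A$ with $u,v\ge3/4$. By (7), the corresponding density is

$$p_f=e^{-rA_f}\{r\,uv+w(1-w)f\}.$$

By Fatou's lemma, $f\mapsto\mathrm{Var}_{A_f}[T_n]$ is lower semicontinuous.

Call $\phi$ a *residual* if it equals $\psi_t$ minus a finite linear combination of $X-1$, $Y-1$ and the $\chi_l$. By Lemma 3, every residual has projection $\psi$ on $\mathcal T_A$, and residuals approximate $\psi$ in $L^2$. Thus $V(A)=\inf_\phi E_A[\phi^2]$. For fixed coefficients, $E_A[\phi^2]$ is continuous under uniform convergence of $A$, because the laws converge weakly and the margins are fixed. Hence $V$ is upper semicontinuous.

The sets

$$\mathcal F_m=\{f\in\mathcal F:n\mathrm{Var}_{A_f}[T_n]\le V(A_f)+\alpha_n\text{ for all }n\ge m\}$$

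are therefore closed. If (iii) fails, they cover $\mathcal F$. By Baire's theorem, some $\mathcal F_m$ contains a ball of $\mathcal F$. We may take its center $f$ to be a strictly positive dyadic step function. Write $A=A_f$.

*Step 2: undetectable perturbations.* Divide $(0,1)$ into $2^l$ equal intervals. On each, let $\sigma$ equal $1$ on one half and $-1$ on the other, the halves being chosen by independent fair coin tosses. For a fixed small $\delta>0$ and all large $l$, every $f_\sigma=f(1+\delta\sigma)$ lies in the ball. The associated functions $A_\sigma,u_\sigma,v_\sigma$ tend to $A,u,v$ as $l\to\infty$, uniformly in $w$ and $\sigma$.

At any $n$ distinct points, the values of $\sigma$ are independent for large $l$. So the average over $\sigma$ of $p_{f_\sigma}^{\otimes n}$ tends to $p_f^{\otimes n}$ almost everywhere. By (i) and Fatou's lemma, for each $n\ge m$,

$$V(A)\le n\mathrm{Var}_A[T_n]\le\limsup_{l\to\infty}\max_\sigma V(A_\sigma)+\alpha_n.$$

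Since $\alpha_n\to0$, we reach a contradiction once we prove

$$\limsup_{l\to\infty}\max_\sigma V(A_\sigma)<V(A).\tag{29}$$

*Step 3: proof of (29).* We first show that $\psi(\cdot,w)$ is not a polynomial for a set of $w$ of positive measure. Let $h$ be the profile of $\psi$, so that $h(0)=h(1)=0$. By (22), $Q_h$ is absolutely continuous and $\psi$ has the form (15). For almost every $w$, the quotient in (15) is bounded in $r$, so it is a polynomial only if it is constant. If it were constant for almost all $w$, we would have

$$h''=f\,(u_h/u+v_h/v).$$

This linear differential equation has bounded coefficients, so $h''$ would be bounded. The boundary conditions give $|u_h|,|v_h|\le\int|h''|$, and hence $\int|h''|\le\frac14\cdot\frac83\int|h''|$. Thus $h=0$ and $V(A)=0$. This contradicts (16), since $1-A\in\mathcal H_A$ and $A(t)<1$.

The Laguerre polynomials $\mathcal L_j$ are complete in $L^2(e^{-x}dx)$. There are therefore a degree $j\ge3$ and a bounded Borel function $b$ such that the continuous linear functional

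$$\Theta(\phi)=\iint\phi(r,w)\,b(w)\,\mathcal L_j(rA(w))\,e^{-rA(w)}\,w(1-w)f(w)\,dr\,dw$$

on $L^2(P_A)$ satisfies $\Theta(\psi)\ne0$.

Put $\pi_\sigma=\sigma(w)b(w)\mathcal L_j(rA_\sigma(w))$. By (7) and (15), a score at $A_\sigma$ multiplied by $p_{f_\sigma}$ equals $e^{-rA_\sigma(w)}$ times a polynomial in $r$ of degree at most two. Thus $\pi_\sigma$ is orthogonal to $\mathcal T_{A_\sigma}$. Also $E_\sigma[\pi_\sigma^2]\le C$.

Let $\phi$ be a residual at $A$, and $\phi_\sigma$ the residual at $A_\sigma$ with the same coefficients. Bessel's inequality gives

$$V(A_\sigma)\le E_\sigma[\phi_\sigma^2]-\big(E_\sigma[\phi_\sigma\pi_\sigma]\big)^2/C.$$

We have $\sigma^2=1$, and $\max_\sigma|\int\sigma F\,dw|\to0$ for every integrable $F$. By dominated convergence, $E_\sigma[\phi_\sigma\pi_\sigma]\to\delta\Theta(\phi)$ uniformly in $\sigma$. The left side of (29) is therefore at most $\|\phi\|^2-\delta^2\Theta(\phi)^2/C$. Letting $\phi\to\psi$ proves (29). $\square$

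### Proof of Corollary 8.

If $\theta=1$, then $\mathcal H_A=\{0\}$ and $uv=0$, so $V=K=0$. If $\theta=0$, then $\psi=0$ and $g^*=-\gamma_t$.

Let $0<\theta<1$. Then $uv=1-\theta$, and $Q$ is the point mass $\theta/2$ at $1/2$. The space $\mathcal H_A$ is spanned by $h(w)=-\min(w,1-w)$. By (15) and Lemma 1,

$$s_h=\min(X,Y)+\frac{I(X=Y)-\theta}{\theta(1-\theta)},\qquad E[s_h^2]=\frac{1+\theta}{\theta(1-\theta)(2-\theta)}.$$

Hence $V=m^2/E[s_h^2]$, and

$$\psi=-\frac{m\,s_h}{E[s_h^2]}=-\frac{2m}{1+\theta}\,(\psi_{0,1/2}-\theta\psi_{1/2}).$$

The corresponding $g^*$ vanishes at $1/2$ and equals $2m\kappa\gamma_{1/2}-\gamma_t$ elsewhere. Thus, for $0\le\theta<1$,

$$K=2(1-\theta)\int_0^1(\gamma_t-2m\kappa\gamma_{1/2})^2\,dw.$$

This is positive, because the integrand is continuous and nonzero at $w=t$. The stated value follows from

$$\int_0^1\gamma_x\gamma_y\,dw=x(1-y)\left\{2+\log\frac{y(1-x)}{x(1-y)}\right\},\qquad 0<x\le y<1.$$

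Finally, $V=\sigma^2_\lambda(a,b)$ would force (25) to equal $\psi$ almost surely. For $0<\theta<1$ this is impossible: (25) is continuous on $(0,\infty)^2$, whereas $\psi$ jumps at the diagonal, which has positive probability, and the density off the diagonal is positive. For $\theta=0$ it would make $\varphi_\lambda\{\xi(t)\}$ the sum of a function of $X$ and a function of $Y$, which it is not. $\square$

## References

[1] Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*, Johns Hopkins University Press, Baltimore.

[2] Bücher, A., Dette, H. and Volgushev, S. (2011). New estimators of the Pickands dependence function and a test for extreme-value dependence, *Annals of Statistics*, **39**, 1963-2006.

[3] Capéraà, P., Fougères, A.-L. and Genest, C. (1997). A nonparametric estimation procedure for bivariate extreme value copulas, *Biometrika*, **84**, 567-577.

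[4] Deheuvels, P. (1991). On the limiting behavior of the Pickands estimator for bivariate extreme-value distributions, *Statistics & Probability Letters*, **12**, 429-439.

[5] Genest, C. and Segers, J. (2009). Rank-based inference for bivariate extreme-value copulas, *Annals of Statistics*, **37**, 2990-3022.

[6] Ghoudi, K., Khoudraji, A. and Rivest, L.-P. (1998). Propriétés statistiques des copules de valeurs extrêmes bidimensionnelles, *Canadian Journal of Statistics*, **26**, 187-197.

[7] Gudendorf, G. and Segers, J. (2011). Nonparametric estimation of an extreme-value copula in arbitrary dimensions, *Journal of Multivariate Analysis*, **102**, 37-47.

[8] Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization, *Machine Learning*, **69**, 169-192.

[9] Kim, S. and Henderson, S. G. (2007). Adaptive control variates for finite-horizon simulation, *Mathematics of Operations Research*, **32**, 508-527.

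[10] Kojadinovic, I., Segers, J. and Yan, J. (2011). Large-sample tests of extreme-value dependence for multivariate copulas, *Canadian Journal of Statistics*, **39**, 703-720.

[11] Lee, J. and Ma, C. (2024). Off-policy estimation with adaptively collected data: the power of online learning, arXiv:2411.12786.

[12] Marshall, A. W. and Olkin, I. (1967). A multivariate exponential distribution, *Journal of the American Statistical Association*, **62**, 30-44.

[13] Peng, L., Qian, L. and Yang, J. (2013). Weighted estimation of the dependence function for an extreme-value distribution, *Bernoulli*, **19**, 492-520.

[14] Pickands, J. (1981). Multivariate extreme value distributions, *Bulletin of the International Statistical Institute*, **49**, 859-878.

[15] Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates, *Journal of Applied Probability*, **56**, 1168-1186.

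[16] Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models, *Annals of Statistics*, **18**, 925-938.

[17] Segers, J. (2008). Non-parametric inference for bivariate extreme-value copulas, in *Topics in Extreme Values* (M. Ahsanullah and S. N. U. A. Kirmani, eds.), Nova Science Publishers, New York.

[18] Suzukawa, A. *Estimators of Bivariate Extreme Value Copulas*, Hokkaido University.

[19] Tawn, J. A. (1988). Bivariate extreme value theory: Models and estimation, *Biometrika*, **75**, 397-415.

## Abstract

For a bivariate extreme value distribution with known margins, we construct an estimator of the Pickands dependence function at a fixed point that is exactly unbiased for every dependence function and every sample size $n\ge3$. Its variance attains the lower bound for unbiased estimators to first order, without smoothness assumptions. For piecewise linear dependence functions we determine the next term, of order $1/(n\log n)$. Its constant is optimal among unbiased estimators with uniformly $O(1/n)$ variance, and is given in closed form for symmetric Marshall–Olkin copulas. No sequence of unbiased estimators approaches the first-order bound at a prescribed rate for all dependence functions.

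**Keywords:** extreme value distribution, Pickands dependence function, second-order optimality, unbiased estimation
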